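# Optimal Exponential Generalization Bounds without Uniform Stability, with Application to Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharpest high-probability bounds from algorithmic stability require every training example to have little influence. We show that small *average* influence suffices, even when the influential examples change with the dataset and the test point. Suppose the influences have mean $\beta$ and root mean square $v$, and the loss is bounded by $M$. Then, with probability $1-\delta$, the risk is within
$$O\Big(\beta\ln\tfrac1\delta+\big(v+\tfrac{M}{\sqrt n}\big)\sqrt{\ln\tfrac1\delta}\Big)$$
of the leave-one-out error. This is optimal up to constants in all parameters. It contains the recent logarithm-free bound for uniform stability, and gives sub-Gaussian bounds for nearest-neighbor rules in arbitrary metric spaces. A companion inequality bounds the generalization error using only the influences at the observed dataset. From it we obtain PAC-Bayesian bounds with logarithmic dependence on $1/\delta$ for non-convex stochastic gradient descent (SGD), answering a question of London (2017).

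## 1 Introduction

Stability theory offers two kinds of guarantee. The first asks that a *typical* example have little effect on the loss (Rogers and Wagner, 1978; Devroye and Wagner, 1979; Bousquet and Elisseeff, 2002). It covers many algorithms, but its bounds grow polynomially in $1/\delta$. The second, uniform stability, asks that *no* example ever have much effect, and yields exponential tails. Following Feldman and Vondrák (2019) and Bousquet, Klochkov and Zhivotovskiy (2020), its optimal form was obtained by Nguyen-Cung and Nguyen (2026a). However, uniform stability fails for some basic algorithms. One neighbor can reverse a nearest-neighbor prediction, and one early example can redirect a run of SGD.

London (2017) met the same divide when combining stability with PAC-Bayes to study SGD with data-dependent sampling. For strongly convex objectives, his bound involves a KL divergence and $\ln(1/\delta)$. For non-convex objectives, it involves a $\chi^2$ divergence and $1/\delta$. He left open whether the stronger form is possible without convexity.

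In this paper, we prove exponential bounds under conditions that average over the training examples.

* Average sensitivity to single deletions gives a sub-Gaussian version of the classical polynomial bound (Theorem 1).
* If the effect of deleting a set is bounded by a sum of individual influences, then their mean and mean square determine the worst-case deviation up to constants (Theorems 2 and 3). Uniform stability is one endpoint of this result, and local rules are the other.
* If the influences do not depend on the test point, only their sum at the observed dataset matters (Theorem 4).

For non-convex SGD, we obtain high-probability bounds, for every sampling posterior, whose stability term has the rate that Hardt, Recht and Singer (2016) proved in expectation. For nearest-neighbor rules, we obtain a sub-Gaussian tail at the scale of the classical dimension-free variance bound.

## 2 Preliminaries

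A dataset $S=(z_1,\dots,z_n)$ is drawn i.i.d. from a distribution $\mathbb D$ on $\mathcal Z$. A randomized learner is a deterministic map $A(S,\theta)$ with a random hyperparameter $\theta$. The loss $\ell$ takes values in $[0,M]$, and all functions are assumed measurable. When $\theta$ is fixed, we write $\ell_S(z)=\ell(A(S,\theta),z)$.

For $J\subseteq[n]$, the *partial dataset* $S\setminus J$ has blanks in the positions in $J$. Deleting a blank has no effect. We assume that $A$ accepts partial datasets. This loses no generality, since blanks can be filled with a fixed example. The algorithm need not be symmetric.

The risk is $R(S)=\mathbb E_{z\sim\mathbb D}\,\ell_S(z)$. We study the *generalization error* and the *leave-one-out gap*,
$$G=R(S)-\frac1n\sum_{i=1}^n\ell_S(z_i),\qquad \Delta=R(S)-\frac1n\sum_{i=1}^n\ell_{S\setminus i}(z_i).$$
Their difference can be computed from the data, so a bound on either one bounds the risk. For interpolating rules, such as the nearest neighbor, only $\Delta$ can be small in general.

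For SGD, $\theta=(i_1,\dots,i_T)\in[n]^T$. Starting from a fixed $h_0$, the algorithm computes
$$h_t=h_{t-1}-\eta_t\nabla F(h_{t-1},z_{i_t})$$
and returns $h_T$. The objective $F$ may differ from $\ell$. A step whose example is blank is skipped.

### 2.1 Relationship to Earlier Work

On-average stability gives bounds in expectation (Kuzborskij and Lampert, 2018; Lei and Ying, 2020). Hypothesis stability gives polynomial tails (Kearns and Ron, 1999; Elisseeff, Evgeniou and Pontil, 2005).

Several relaxations of uniform stability are known to give exponential tails. Abou-Moustafa and Szepesvári (2019) control all moments of the effect of one example, which is costly when that effect is rare but large. Deng, He and Su (2021) let the effect depend on the example and the test point, but not on the remaining data. Fan and Lei (2024) assign a fixed coefficient to each index. Our influences may depend on the entire dataset and may be as large as $M$. Stable compression schemes also allow this, but require all other examples to have no influence (Bousquet, Hanneke, Moran and Zhivotovskiy, 2020; Hanneke and Kontorovich, 2021; Campi and Garatti, 2023).

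For randomized algorithms, Zhou, Lei and Kabán (2023) sharpened London's bounds and applied them to convex SGD. Yuan and Li (2023) obtained high confidence by adding a subbagging step to the algorithm. Our results apply to the unmodified algorithm.

## 3 Algorithmic Stability

### 3.1 Definitions of Stability

Fix $\theta$. Recall that $A$ is *$\beta$-uniformly stable* if replacing one example changes $\ell_S(z)$ by at most $\beta$, for all $S$ and $z$. Our first definition averages over the example. Soloff, Barber and Willett (2024) study a condition of this type for bagging.

**Definition 1 (Average Stability).** $A$ is *$\beta$-average stable* if, for every partial dataset $S$ and every $z$,
$$\frac1n\sum_{i=1}^n|\ell_S(z)-\ell_{S\setminus i}(z)|\le\beta .$$

The next two definitions also control the deletion of several examples at once.

**Definition 2 (Influence Profile).** Nonnegative functions $\gamma_i(S,z)$ form an *influence profile* if, for every partial dataset $S$, every $z$ and every $J\subseteq[n]$,
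$$|\ell_S(z)-\ell_{S\setminus J}(z)|\le\sum_{i\in J}\gamma_i(S,z).\tag{1}$$
$A$ is *$(\beta,v)$-stable* if it has a profile that satisfies, for all $S$ and $z$,
$$\frac1n\sum_i\gamma_i(S,z)\le\beta\qquad\text{and}\qquad\frac1n\sum_i\gamma_i(S,z)^2\le v^2 .$$

**Definition 3 (Global Profile).** Nonnegative functions $\gamma_i(S)$ form a *global profile* if (1) holds with $\gamma_i(S,z)=\gamma_i(S)$ for every complete dataset $S$, every $z$ and every $J$.

With blanks filled by a fixed example, a $\beta$-uniformly stable algorithm is $(\beta,\beta)$-stable and satisfies $|G-\Delta|\le\beta$. Every $(\beta,v)$-stable algorithm is $\beta$-average stable. A stable compression scheme has a global profile equal to $M$ on its compression set and $0$ elsewhere.

**Remark 1.** Exponential tails become impossible if one also averages over $S$, as hypothesis stability does. Let $z=(b,y)$ be uniform on $\{0,1\}\times\{\pm1\}$, use the 0-1 loss, and fix $r<n$. Predict the product of all training labels if the first $r$ available examples have $b=1$, and predict $+1$ otherwise. Deleting a given example matters with probability at most $2^{1-r}$. Yet $|\Delta|=1/2$ whenever the first $r+1$ examples have $b=1$, which happens with probability $2^{-r-1}$.

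### 3.2 Stability of Stochastic Gradient Descent and Local Rules

For SGD, we assume that $\ell(\cdot,z)$ is $L$-Lipschitz and $F(\cdot,z)$ is $\sigma$-smooth, meaning that its gradient is $\sigma$-Lipschitz. Set $\rho_t=1$ if $F$ is convex and $\eta_t\le2/\sigma$, and set $\rho_t=1+\sigma\eta_t$ otherwise. Proofs for this section are in Appendix A.

**Proposition 1.** *For every index sequence $\theta$, SGD has the global profile*
$$\gamma_i(S)=L\sum_{t:\,i_t=i}\|h_t-h_{t-1}\|\prod_{s=t+1}^T\rho_s ,$$
*where $h_0,\dots,h_T$ is the trajectory on $S$.*

In the convex case, the total influence is therefore $L$ times the length of the trajectory. In the non-convex case, we set the earliest examples aside, following Hardt et al. (2016).

**Proposition 2.** *Suppose also that $\|\nabla F\|\le L$ and $\eta_t\le\eta/t$, and let $q=\sigma\eta>0$. For every integer $\tau\ge1$, the set $H=\{i_t:t\le\min(\tau,T)\}$ satisfies*
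$$\sum_{i\notin H}\gamma_i(S)\le\frac{L^2}{\sigma}\Big(\frac T\tau\Big)^q .$$

**Remark 2.** London's exponential bounds need *hyperparameter stability*: changing one index $i_t$ must have a vanishing effect on the loss. This can fail even for convex objectives. Take $F(h,0)=0$, $F(h,1)=\ln(1+e^{-h})$, $\ell(h,z)=\min\{1,|h|\}$, $h_0=0$ and $\eta_t=\eta/t$. A sequence that visits only the example $0$ returns $0$. Changing its first index to visit the example $1$ gives $\eta/2$, for every $T$. Our bounds do not use this condition.

Now let the inputs lie in any metric space. A *$k$-local rule* predicts by an arbitrary function of the test input and its $k$ nearest available examples. Ties are broken by index, and all available examples are used if there are fewer than $k$.

**Proposition 3.** *Every $k$-local rule is $(Mk/n,\,M\sqrt{k/n})$-stable. Suppose further that labels lie in $[0,1]$, the prediction is $1/k$ times the sum of the neighbors' labels, and the loss is $L$-Lipschitz in the prediction. Then the rule is $(L/n,\,L/\sqrt{kn})$-stable.*

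## 4 Generalization Bounds

We first state bounds for a fixed hyperparameter, then extend them to all posteriors. Proofs are in Appendix B.

**Theorem 1.** *If $A$ is $\beta$-average stable, then for every $x>0$, with probability at least $1-2e^{-x}$,*
$$|\Delta|\le3\beta+4\sqrt{\Big(\frac{M^2}{n}+6M\beta\Big)x}.$$

The factor $M^2/n+6M\beta$ also appears in London's Theorem 1, where it is multiplied by $1/\delta$. Requiring the average to be small on every dataset replaces this by $\ln(1/\delta)$.

The proof uses adaptive sampling as a tool. We put a prior on holdout sets, then change measure to a posterior that holds out each example with a probability depending on its loss. The resulting gain offsets the divergence, so a small holdout set attains the accuracy of the whole sample.

Our main result refines the variance term.

**Theorem 2.** *If $A$ is $(\beta,v)$-stable, then for every $x>0$, with probability at least $1-2e^{-x}$,*
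$$|\Delta|\le\beta+16\beta x+2\sqrt{\Big(\frac{M^2}{n}+360v^2\Big)x}.$$

The largest influence does not appear. Taking $v=\beta$ and $x\ge1$ recovers the bound $|G|=O(\beta x+M\sqrt{x/n})$ of Nguyen-Cung and Nguyen (2026a) for uniform stability.

One may always assume $\beta\le v\le\min\{\sqrt{M\beta},\beta\sqrt n\}$, by truncating the influences at $M$ and comparing $\ell_1$ and $\ell_2$ norms. Theorem 2 is optimal throughout this range.

**Theorem 3.** *Let $0<\beta\le v\le\min\{\sqrt{M\beta},\beta\sqrt n\}$ and $p\ge1$. Over all learning problems and all $(\beta,v)$-stable algorithms, the supremum of $(\mathbb E|\Delta|^p)^{1/p}$ equals, up to universal constant factors,*
$$\min\Big\{M,\ \beta p+\Big(v+\frac M{\sqrt n}\Big)\sqrt p\Big\}.$$

The case $v=\sqrt{M\beta}$ shows that Theorem 1 is also optimal. The term in $v$ arises when different test points are influenced by different examples. For global profiles it disappears, and no worst-case bound on the influences is needed.

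**Theorem 4.** *Suppose $A$ has a global profile, and let $K_H(S)=\sum_{i\notin H}\gamma_i(S)$. For every $|\lambda|\le1/16$,*
$$\mathbb E\left[\prod_{j=1}^n\Big(1+\lambda\frac{R(S)-\ell_S(z_j)}{M}\Big)\cdot\max_{H\subseteq[n]}e^{-12|\lambda||H|}\Big(1-\frac{8|\lambda|K_H(S)}M\Big)_+\right]\le1.\tag{2}$$
*In particular, suppose every $S$ has a set $H$ with $|H|\le\tau$ and $K_H(S)\le K$. Then for every $x>0$, with probability at least $1-4e^{-x}$,*
$$|G|\le\frac{12M\tau+16(K+M)x}{n}+2M\sqrt{\frac xn}.\tag{3}$$

For a hypothesis chosen independently of the data, the product in (2) has mean one. It underlies the betting confidence intervals of Waudby-Smith and Ramdas (2024). The remaining factor in (2) accounts for training on the same data.

To prove Theorems 2 and 4, we read such a product as a probability generated by random thresholds. We take this idea from Nguyen-Cung and Nguyen (2026a), who count the fixed points of a random map using a uniform bound on all influences. We instead use the thresholds to build a dataset greedily, and bound from below the probability of building any given one.

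The passage to PAC-Bayes is a standard change of measure.

**Theorem 5.** *Let $B:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing. Suppose $\Pr\{|G(S,\theta)|>B(x)\}\le4e^{-x}$ for all $\theta$ and all $x>0$. Then for any fixed prior $\mathbb P$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every posterior $\mathbb Q$ satisfies*
$$\mathbb E_{\theta\sim\mathbb Q}|G(S,\theta)|\le B(\Lambda),\qquad\Lambda=2\,\mathrm{KL}(\mathbb Q\|\mathbb P)+2\ln\frac4\delta .$$
*The same holds with $\Delta$ in place of $G$.*

Thus Theorems 1 and 2, and inequality (3), extend to all posteriors with $x=\Lambda$, provided their assumptions hold for every $\theta$. We now apply this to SGD.

**Corollary 1.** *Assume the conditions of Proposition 2, with $F$ possibly non-convex. Fix any prior on $[n]^T$. With probability at least $1-\delta$, every sampling posterior $\mathbb Q$ satisfies*
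$$\mathbb E_{\theta\sim\mathbb Q}|G(S,\theta)|\le\frac{28M}{n}\left[\Big(\frac{L^2T^q\Lambda}{\sigma M}\Big)^{\frac1{1+q}}+\Lambda\right]+2M\sqrt{\frac\Lambda n}.$$

This answers London's question. The stability term has the order $T^{q/(1+q)}/n$ of the expectation bound of Hardt et al. (2016). When $T=O(n)$ and $q\le1$, we get $\mathbb E_{\mathbb Q}|G|=O(\sqrt{\Lambda/n})$, which is the rate London proved under strong convexity. For $T=n$, his non-convex bound has order $n^{-1/(2+2q)}\sqrt{(1+\chi^2(\mathbb Q\|\mathbb P))/\delta}$.

**Corollary 2.** *In any metric space, every $k$-local rule satisfies, with probability at least $1-2e^{-x}$,*
$$|\Delta|\le\frac{3Mk}n+4M\sqrt{\frac{(6k+1)x}{n}}.$$
*The averaging rule of Proposition 3 satisfies, with the same probability,*
$$|\Delta|\le\frac{L(1+16x)}n+2\sqrt{\Big(M^2+\frac{360L^2}k\Big)\frac xn}.$$

The dimension-free bound $\mathbb E\Delta^2=O(M^2k/n)$ goes back to Rogers and Wagner (1978) and Devroye and Wagner (1979). The exponential bounds known to us have constants that grow exponentially with the Euclidean dimension (Devroye and Wagner, 1979; Celisse and Mary-Huard, 2018; Azadkia, 2019). Corollary 2 removes that dependence. For example, choosing among $N\ge2$ metrics by leave-one-out error costs $O(M\sqrt{k\ln(N/\delta)/n})$ in risk, whatever their dimensions.

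## 5 Adaptive Sampling for Stochastic Gradient Descent

Corollary 1 averages over the posterior and uses worst-case influences. Inequality (2) also gives a guarantee for a single run, in terms of quantities recorded during that run. We use the pointwise form of PAC-Bayes (Blanchard and Fleuret, 2007). The proof is in Appendix C.

**Theorem 6.** *Suppose $A$ has a global profile for every $\theta$. Fix a prior $\mathbb P$ and a rule $S\mapsto\mathbb Q_S\ll\mathbb P$. Let $\hat V$ be the empirical variance of the $n$ training losses, and let*
$$x=\Big(\ln\frac{d\mathbb Q_S}{d\mathbb P}(\theta)\Big)_++\ln\frac{2\log_2(4n)}\delta .$$
*With probability at least $1-\delta$ over $S$ and $\theta\sim\mathbb Q_S$, every $H\subseteq[n]$ satisfies*
$$G(S,\theta)\le4\sqrt{\frac{\hat Vx}n}+\frac{13M|H|+35\,(M+K_H(S,\theta))\,x}{n}.$$

London's single-run bound requires a product posterior, which his adaptive sampler does not produce. Theorem 6 has no such restriction. If step $t$ samples from $\mathbb Q_t$ and the prior is uniform, then the log density ratio is $\sum_t\ln(n\mathbb Q_t(i_t))$. Proposition 1 supplies $K_H$ from the step lengths. In particular, for convex objectives with $\eta_t\le2/\sigma$,
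$$G(S,\theta)\le4\sqrt{\frac{\hat Vx}n}+\frac{35x}n\Big(M+L\sum_{t=1}^T\|h_t-h_{t-1}\|\Big).$$

For aggressive samplers, the log density ratio can be of order $T$, and the bound may be vacuous. Samplers based on rejection avoid this term. Suppose candidates are proposed independently of the data, and each is accepted with a probability that depends only on that example and the current hypothesis. Let $\theta$ consist of the proposals and the random numbers used for acceptance, so that $\mathbb Q_S=\mathbb P$. Deleting examples that were never accepted leaves the run unchanged. Theorem 6 then applies with $H$ the set of accepted examples and $K_H=0$, for any objective and any step sizes. This is the stable compression case of the theorem.

## 6 Conclusions and Future Work

Exponential generalization bounds do not require every example to have small influence. The mean and mean square of an influence profile determine the worst-case leave-one-out gap. For global profiles, the total influence at the observed dataset controls the generalization error. One argument thereby covers uniform stability, stable compression, local rules and non-convex SGD.

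Two questions remain. We do not know whether Theorem 2 holds when only single deletions are controlled, as in Theorem 1. Also, our non-convex profile uses worst-case expansion factors, and it would be useful to replace them with curvature measured near the trajectory.

## Appendix A: Proofs from Section 3

**Proof of Proposition 1.** Each update map is $\rho_t$-Lipschitz. This follows from smoothness in general, and from co-coercivity of the gradient in the convex case (Hardt et al., 2016). Let $h_t'$ be the trajectory on $S\setminus J$, and let $d_t=\|h_t-h_t'\|$.

If $i_t\notin J$, then $d_t\le\rho_td_{t-1}$. If $i_t\in J$, then $h_t'=h_{t-1}'$. Since $\rho_t\ge1$, this gives $d_t\le\rho_td_{t-1}+\|h_t-h_{t-1}\|$. Unroll the recursion from $d_0=0$ and multiply by $L$. ∎

**Proof of Proposition 2.** We have $\|h_t-h_{t-1}\|\le L\eta/t$ and $\prod_{s=t+1}^T\rho_s\le\exp(q\sum_{s=t+1}^T1/s)\le(T/t)^q$. Indices outside $H$ occur only after step $\tau$. Their total influence is therefore at most
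$$L^2\eta T^q\int_\tau^\infty t^{-1-q}\,dt=\frac{L^2}{\sigma}\Big(\frac T\tau\Big)^q.\qquad∎$$

**Proof of Proposition 3.** Let $N$ be the set of neighbors of the test input, so $|N|\le k$. If $J\cap N=\emptyset$, deleting $J$ leaves the prediction unchanged. Hence $\gamma_i=M\mathbf 1\{i\in N\}$ is a profile.

For the averaging rule, deleting $J$ replaces $|J\cap N|$ summands by other labels or by zero. The prediction changes by at most $|J\cap N|/k$, so $\gamma_i=(L/k)\mathbf 1\{i\in N\}$ is a profile. ∎

## Appendix B: Proofs from Section 4

In Sections B.1 to B.5, we rescale so that $M=1$. We use the inequalities
$$\ln(1+u)\ge u-u^2\quad(|u|\le\tfrac12),\qquad 1-u\ge e^{-1.4u}\quad(0\le u\le\tfrac12).\tag{4}$$

### B.1 Proof of Theorem 1

Let $K=n\beta$.

**Lemma 1.** *Let $J$ contain each $i$ independently with probability $q_i$, where $q_i/(1-q_i)\le r$. Then $\mathbb E|\ell_{S\setminus J}(z)-\ell_S(z)|\le rK$ for every partial dataset $S$ and every $z$.*

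*Proof.* Delete example $i$ at an independent exponential time of rate $r_i=-\ln(1-q_i)\le r$. Let $J_t$ be the set deleted by time $t$, so that $J_1$ has the law of $J$. The expected total variation of $t\mapsto\ell_{S\setminus J_t}(z)$ on $[0,1]$ is
$$\int_0^1\mathbb E\sum_ir_i\,|\ell_{S\setminus(J_t\cup\{i\})}(z)-\ell_{S\setminus J_t}(z)|\,dt\le rK.\qquad∎$$

Fix $s\in\{\pm\frac12\}$ and $p\in(0,\frac14]$. Let the prior $\pi$ include each index in $J$ independently with probability $p$. Define
$$\psi_J(z)=1+s\big(R(S\setminus J)-\ell_{S\setminus J}(z)\big),\qquad W(S)=\mathbb E_{J\sim\pi}\prod_{j\in J}\psi_J(z_j).$$
Given $J$ and $S\setminus J$, the factors are independent with mean one. Thus $\mathbb EW=1$, and $\ln W\le x$ with probability at least $1-e^{-x}$.

We now bound $W$ from below for each fixed $S$. Put $\varphi_j=1+s(R(S)-\ell_{S\setminus j}(z_j))$. Both $\psi_J$ and $\varphi_j$ lie in $[\frac12,\frac32]$. Let the posterior $\nu$ include each $j$ independently with probability
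$$q_j=\frac{p\varphi_j}{1-p+p\varphi_j}.$$
Then $q_j\le3p/2$ and $q_j/(1-q_j)\le2p$. Changing measure gives the identity
$$W=\prod_{j=1}^n(1-p+p\varphi_j)\cdot\mathbb E_{J\sim\nu}\prod_{j\in J}\frac{\psi_J(z_j)}{\varphi_j}.$$
By (4) and Jensen's inequality,
$$\ln W\ge spn\Delta-\frac{np^2}4-\sum_jq_j\,\mathbb E_\nu\Big[\,\big|\ln\psi_J(z_j)-\ln\varphi_j\big|\ \Big|\ j\in J\Big].$$
The logarithm is 2-Lipschitz on $[\frac12,\infty)$, so the absolute value is at most
$$|R(S)-R(S\setminus j)|+|R(S\setminus j)-R(S\setminus J)|+|\ell_{S\setminus j}(z_j)-\ell_{S\setminus J}(z_j)|.$$
The first terms sum over $j$ to at most $K$. By Lemma 1 applied to $S\setminus j$, each of the other two has conditional mean at most $2pK$. Hence
$$\ln W\ge spn\Delta-\frac{np^2}4-\frac{3p}2(K+4npK).$$
Let $b=2+12K$. Using both signs of $s$, we have, with probability at least $1-2e^{-x}$,
$$|\Delta|\le3\beta+\frac{2x}{pn}+pb .$$
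Choose $p=\sqrt{2x/(nb)}$. The last two terms then sum to $2pb=4\sqrt{(1/n+6\beta)x}$. If this $p$ exceeds $1/4$, then $2pb>1\ge|\Delta|$ and the claim holds trivially. ∎

### B.2 Building a Dataset Greedily

The following lemma is the main step for Theorems 2 and 4.

**Lemma 2.** *Suppose each complete dataset $S$ determines functions $f_j:\mathcal Z\to[0,1]$ and $a_{ji}:\mathcal Z\to[0,\infty)$ such that*
$$|\ell_{S\setminus J}(z)-f_j(z)|\le\sum_{i\in J}a_{ji}(z)\qquad\text{for all }z\text{ and all }j\in J\subseteq[n].$$
*Let $S'=(z_1',\dots,z_n')$ be an independent copy of $S$, and let $|\lambda|\le\frac12$. Set*
$$w_j=1+\lambda\big(f_j(z_j')-f_j(z_j)\big),\qquad c_{ji}=4|\lambda|\big(a_{ji}(z_j)+a_{ji}(z_j')\big).$$
*For independent uniform variables $V_1,\dots,V_n$ on $(0,1)$, define the events*
$$E_j=\Big\{\text{there is }u\text{ with }V_j\le u<8|\lambda|\text{ and }\sum_ic_{ji}\mathbf 1\{V_i\le u\}>u\Big\}.$$
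*Then*
$$\mathbb E_{S,S'}\Big[\prod_jw_j\cdot\Pr_V\{\text{no }E_j\text{ occurs}\}\Big]\le1 .$$

*Proof.* **The procedure.** Fix $n$ pairs of examples $(z_j^+,z_j^-)$. Draw independent thresholds $U_j$, uniform on $[-1,1]$. Start from the dataset $P$ whose positions are all blank. While blanks remain, give each blank position the score
$$m_j=U_j+\lambda\big(\ell_P(z_j^-)-\ell_P(z_j^+)\big).$$
Choose the blank position with the largest $|m_j|$, breaking ties by index. Fill it with $z_j^+$ if $m_j\ge0$ and with $z_j^-$ otherwise. The procedure outputs exactly one sign vector.

**Margins of a target.** Fix a target $\varepsilon\in\{\pm1\}^n$. Let $S$ be the examples it selects and $S'$ the others, and define $w_j$ and $c_{ji}$ accordingly. The *margin* $s_j=\varepsilon_jU_j+w_j-1$ is uniform on $[w_j-2,w_j]$, where $w_j\in[\frac12,\frac32]$. All margins are positive with probability $\prod_j(w_j/2)$. Condition on this event. Then the variables $V_j=s_j/w_j$ are independent and uniform on $(0,1)$.

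Suppose the procedure has agreed with $\varepsilon$ so far, and let $J$ be the set of blanks, so that $P=S\setminus J$. For $j\in J$,
$$\varepsilon_jm_j=\varepsilon_jU_j+\lambda\big(\ell_{S\setminus J}(z_j')-\ell_{S\setminus J}(z_j)\big).$$
Therefore
$$|\varepsilon_jm_j-s_j|\le e_j:=\min\Big\{2|\lambda|,\ \frac14\sum_{i\in J}c_{ji}\Big\}.$$

**The first disagreement.** Suppose the procedure now fills position $j$ with the wrong sign. Then $|m_j|=-\varepsilon_jm_j\le e_j-s_j<e_j$. Let $k\in J$ have the largest margin, and write $t=s_k$. The greedy choice gives
$$e_j>|m_j|\ge|m_k|\ge t-e_k .$$
So some $r\in\{j,k\}$ has $e_r>t/2$. Put $u=2t$. Since $w_i\ge\frac12$, every $i\in J$ has $V_i\le2s_i\le u$. It follows that
$$V_r\le u<4e_r\le\min\Big\{8|\lambda|,\ \sum_ic_{ri}\mathbf 1\{V_i\le u\}\Big\}.$$
Thus $E_r$ occurs.

**Summing over targets.** We have shown that the procedure outputs $\varepsilon$ with probability at least
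$$2^{-n}\prod_jw_j\cdot\Pr_V\{\text{no }E_j\text{ occurs}\}.$$
These quantities sum over $\varepsilon$ to at most one. Finally, draw the $2n$ examples i.i.d. from $\mathbb D$. For each $\varepsilon$, the datasets $S$ and $S'$ are then independent with law $\mathbb D^n$, and taking expectations proves the lemma. ∎

### B.3 Two Ballot Estimates

Part (a) of the next lemma is a form of the classical ballot theorem (Takács, 1967).

**Lemma 3.** *Let $V_i$, $i\in I$, be finitely many independent uniform variables on $(0,1)$. For weights $c_i\ge0$, let $N_I(u)=\sum_{i\in I}c_i\mathbf 1\{V_i\le u\}$.*

*(a) $\Pr\{N_I(u)>u\text{ for some }u\in(0,1]\}\le\sum_ic_i$.*

*(b) If $\sum_ic_i\le\frac12$, then $\zeta=\max\{u\ge0:u\le N_I(u)\}$ satisfies $\zeta\le\frac12$ and $\mathbb E\zeta\le4\sum_ic_i^2$.*

*Proof.* (a) Given $V_i\le u$, the variable $V_i$ is uniform on $(0,u)$. Hence $N_I(u)/u$ is a nonnegative martingale as $u$ decreases from $1$, with initial value $\sum_ic_i$. Apply Doob's maximal inequality.

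(b) The first claim holds because $N_I\le\frac12$. Let $\omega=\sum_{i\in I}c_i^2$. For $I'\subseteq I$ and $a\ge0$, define
$$\zeta_{I'}(a)=\max\{u\ge0:u\le a+N_{I'}(u)\}.$$
The maximum exists because $N_{I'}$ is bounded and nondecreasing. We show by induction on $|I'|$ that $\mathbb E\zeta_{I'}(a)\le2a+4\omega$ for all $a\ge0$. The empty case is immediate.

For $i\in I'$, we have $\zeta_{I'}(a)\le\zeta_{I'\setminus i}(a+c_i)$, and the right side is independent of $V_i$. By the induction hypothesis,
$$\Pr\{V_i\le\zeta_{I'}(a)\}\le\mathbb E\zeta_{I'\setminus i}(a+c_i)\le2a+2c_i+4\omega .$$
Since $\zeta_{I'}(a)\le a+N_{I'}(\zeta_{I'}(a))$,
$$\mathbb E\zeta_{I'}(a)\le a+\sum_{i\in I'}c_i(2a+2c_i+4\omega)\le2a+4\omega .$$
Take $I'=I$ and $a=0$. ∎

### B.4 Proof of Theorem 2

Apply Lemma 2 with $f_j=\ell_{S\setminus j}$, $a_{jj}=0$, and $a_{ji}(z)=\gamma_i(S\setminus j,z)$ for $i\ne j$. Let $|\lambda|\le\min\{\frac12,\frac1{16n\beta}\}$. For each $j$,
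$$\sum_ic_{ji}\le8|\lambda|n\beta\le\frac12,\qquad\sum_ic_{ji}^2\le64\lambda^2nv^2 .$$
Let $\zeta_j$ be the variable of Lemma 3(b) for the weights $(c_{ji})_{i\ne j}$. It is independent of $V_j$, and $E_j$ implies $V_j\le\zeta_j$. Moreover,
$$\Pr\{V_j\le\zeta_j\}=\mathbb E\zeta_j\le\min\{\tfrac12,\,256\lambda^2nv^2\}.$$

Each event $\{V_j>\zeta_j\}$ is increasing in $(V_1,\dots,V_n)$. Harris's inequality (Harris, 1960) states that increasing events of independent variables are positively correlated. Together with (4), it gives
$$\Pr_V\{\text{no }E_j\text{ occurs}\}\ge\prod_j\Pr\{V_j>\zeta_j\}\ge\exp(-360\lambda^2n^2v^2).$$

Put $\xi_j=R(S\setminus j)-\ell_{S\setminus j}(z_j)$. Given $S$, the $w_j$ are independent with means $1+\lambda\xi_j$. Lemma 2 therefore yields
$$\mathbb E\prod_j(1+\lambda\xi_j)\le\exp(360\lambda^2n^2v^2).$$
Let $\bar\xi=\frac1n\sum_j\xi_j$ and $b=1/n+360v^2$. By (4), $\mathbb Ee^{\lambda n\bar\xi}\le e^{\lambda^2n^2b}$. For admissible $\lambda>0$, Markov's inequality applied to $\pm\lambda$ shows that, with probability at least $1-2e^{-x}$,
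$$|\bar\xi|\le\frac x{\lambda n}+\lambda nb .$$

We may assume $x\le n/4$, since otherwise the claimed bound exceeds $1$. Then $\lambda=\min\{n^{-1}\sqrt{x/b},\,1/(16n\beta)\}$ is admissible, and it gives $|\bar\xi|\le16\beta x+2\sqrt{bx}$. Finally,
$$|\Delta-\bar\xi|\le\frac1n\sum_j|R(S)-R(S\setminus j)|\le\beta.\qquad∎$$

### B.5 Proof of Theorem 4

Apply Lemma 2 with $f_j=\ell_S$ and $a_{ji}=\gamma_i(S)$. Then $c_{ji}=8|\lambda|\gamma_i(S)$ does not depend on $j$ or $S'$. Fix $S$ and $H$. No $E_j$ occurs if both of the following hold:

* $V_i\ge8|\lambda|$ for all $i\in H$;
* $\sum_{i\notin H}8|\lambda|\gamma_i(S)\mathbf 1\{V_i\le u\}\le u$ for all $u\in(0,1]$.

These events are independent. By (4), the first has probability $(1-8|\lambda|)^{|H|}\ge e^{-12|\lambda||H|}$. By Lemma 3(a), the second has probability at least $(1-8|\lambda|K_H(S))_+$. Maximizing over $H$ and integrating out $S'$ gives (2).

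For (3), let $\lambda=\min\{\frac1{16},\frac1{16K},\sqrt{x/n}\}$. By (2) and (4),
$$\mathbb Ee^{\pm\lambda nG}\le2\exp(12\lambda\tau+\lambda^2n).$$
Thus $|G|\le12\tau/n+\lambda+x/(\lambda n)$ with probability at least $1-4e^{-x}$. Substituting $\lambda$ gives (3). ∎

### B.6 Proof of Theorem 3

The upper bound follows by integrating the tail in Theorem 2 and using $|\Delta|\le M$.

For the lower bound, let $\Gamma$ denote the supremum in the theorem. Below, $c>0$ denotes universal constants. We use the standard estimate for independent uniform signs (Hitczenko, 1993):
$$\|\varepsilon_1+\dots+\varepsilon_r\|_p\ge c\min\{r,\sqrt{pr}\}.\tag{5}$$

**The sampling term.** Take a constant algorithm whose loss is $0$ or $M$ with equal probability. By (5), $\Gamma\ge c\min\{M,M\sqrt{p/n}\}$.

**The term in $v$.** Let $a=v^2/\beta\in[v,M]$ and $k=\lfloor n\beta^2/v^2\rfloor\in[1,n]$. Let $m=\lceil8n/k\rceil$ and $\mu=n/m\in[k/9,k/8]$. An example consists of a uniform cell in $[m]$ and an independent uniform label in $\{\pm1\}$. The algorithm predicts the product of the labels of the first $k$ available examples in the test cell, or of all of them if there are fewer. A mistake costs $a$.

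Giving those examples influence $a$ shows that the algorithm is $(\beta,v)$-stable. Its risk is $a/2$. Writing $\hat y_j$ for the leave-one-out prediction at $z_j$, we have
$$\Delta=\frac a{2n}\sum_jy_j\hat y_j .$$

Call a cell *good* if its count $N$ satisfies $\mu/2\le N\le k+1$. The Paley–Zygmund inequality gives $\Pr\{N\ge\mu/2\}\ge\frac{\mu}{4(1+\mu)}$. Since $\mathbb EN(N-1)\le\mu^2$,
$$\Pr\{N\ge k+2\}\le\frac{\mu^2}{(k+1)(k+2)}\le\frac\mu{8(1+\mu)}.$$
Each cell is therefore good with probability at least $1/80$. Hence, with probability at least $1/160$, there are at least $m/160$ good cells.

Condition on the cell memberships. The contributions of different cells to $\sum_jy_j\hat y_j$ are independent and centered. A good cell contributes $N$ times the product of all its labels, and this product is a uniform sign. By Jensen's inequality, dropping the other cells cannot increase the $L_p$ norm. By the contraction principle, neither can lowering each good count to $\mu/2$. So (5) gives
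$$\Gamma\ge c\,\frac{a\mu}n\min\{m,\sqrt{pm}\}\ge c\min\{a,v\sqrt p\}.\tag{6}$$
In particular, $\Gamma\ge cv\ge c\beta$.

**The term in $\beta$.** Among $\beta$-uniformly stable algorithms with loss in $[0,M]$, the supremum of $\|G\|_p$ is of order $\min\{M,\beta p+M\sqrt{p/n}\}$, for all $n,p\ge1$ (Nguyen-Cung and Nguyen, 2026b; see also Dewasurendra, 2026). These algorithms are $(\beta,v)$-stable and satisfy $|G-\Delta|\le\beta$. Thus $\Gamma+\beta\ge c\min\{M,\beta p\}$. Since $\Gamma\ge c\beta$, we conclude that $\Gamma\ge c\min\{M,\beta p\}$.

If $v\sqrt p\le a$, then (6) supplies the term $v\sqrt p$. Otherwise $\sqrt p>v/\beta$, so $v\sqrt p<\beta p$ and that term is dominated. Combining the three bounds proves the theorem. ∎

### B.7 Proofs of Theorem 5 and the Corollaries

**Proof of Theorem 5.** Let $X(S,\theta)=\inf\{x\ge0:|G(S,\theta)|\le B(x)\}$. For each $\theta$, we have $\Pr\{X>x\}\le\min\{1,4e^{-x}\}$, so $\mathbb E_Se^{X/2}\le4$. By Markov's inequality, $\mathbb E_{\theta\sim\mathbb P}\,e^{X/2}\le4/\delta$ with probability at least $1-\delta$. On this event, the Donsker–Varadhan inequality gives, for every $\mathbb Q$,
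$$\tfrac12\mathbb E_{\mathbb Q}X\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\mathbb E_{\mathbb P}\,e^{X/2}\le\tfrac12\Lambda .$$
By concavity and monotonicity, $\mathbb E_{\mathbb Q}|G|\le\mathbb E_{\mathbb Q}B(X)\le B(\Lambda)$. The proof for $\Delta$ is identical. ∎

**Proof of Corollary 1.** Fix $\theta$ and $x\ge1$. Let $u=(L^2T^qx/(\sigma M))^{1/(1+q)}$ and $\tau=\lceil u\rceil$. By Proposition 2, inequality (3) applies with $K=(L^2/\sigma)(T/\tau)^q$. Here $Kx\le Mu$ and $\tau\le u+x$. Hence, with probability at least $1-4e^{-x}$,
$$|G|\le\frac{28M}n(u+x)+2M\sqrt{\frac xn}.$$
For $x<1$ this statement is trivial, since $4e^{-x}>1$. The right side is continuous, concave and nondecreasing in $x$, so Theorem 5 applies. ∎

**Proof of Corollary 2.** Substitute the first part of Proposition 3 into Theorem 1, and the second part into Theorem 2. ∎

## Appendix C: Proofs from Section 5

**Proof of Theorem 6.** Rescale so that $M=1$. Let $W_\lambda(S,\theta)$ be the variable inside the expectation in (2), and let $\iota=\ln\frac{d\mathbb Q_S}{d\mathbb P}(\theta)$. Then
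$$\mathbb E_S\,\mathbb E_{\theta\sim\mathbb Q_S}\big[W_\lambda e^{-\iota}\big]\le\mathbb E_{\theta\sim\mathbb P}\,\mathbb E_SW_\lambda\le1 .$$
Use the grid $\lambda=2^{-r}/16$ for $0\le r\le\lceil\log_2n\rceil$, which has at most $\log_2(4n)$ points. By Markov's inequality and a union bound, with probability at least $1-\delta$, every grid point satisfies $\ln(2W_\lambda)\le x$.

Work on this event and fix $H$. We may assume $G\ge0$. Since $x\ge1$, we may also assume $K_H\le n$, as the claim is trivial otherwise. Note that
$$\frac1n\sum_j\big(R(S)-\ell_S(z_j)\big)^2=\hat V+G^2\le\hat V+G .$$
For every grid point with $16\lambda K_H\le1$, inequality (4) now gives
$$\frac{15}{16}G\le\frac x{\lambda n}+\lambda\hat V+\frac{12|H|}n .$$
Let
$$\lambda^\circ=\min\Big\{\frac1{16},\ \frac1{16K_H},\ \sqrt{\frac x{n\hat V}}\Big\}\in\Big[\frac1{16n},\frac1{16}\Big].$$
Some grid point lies in $(\lambda^\circ/2,\lambda^\circ]$. At that point,
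$$\frac{15}{16}G\le3\sqrt{\frac{\hat Vx}n}+\frac{12|H|+32(1+K_H)x}n .$$
Multiplying by $16/15$ completes the proof. ∎
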